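\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Learning the Equilibrium of the Behavioral Multi-Target Attacker-Defender Game by Anticipating Attack Displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an attacker and a defender who divide budgets among many assets, and who misperceive probabilities, can reach their Nash equilibrium through repeated play. We work in the game of Abdallah, Cason, Bagchi and Sundaram, with strict versions of their curvature assumptions and success probabilities below $1/e$. The asset values and both Prelec parameters are arbitrary. We let the defender best respond to the last attack under the conjecture that each extra unit of defense displaces $\kappa$ units of attack. Against a best-responding attacker, this rule is a global $\ell_1$ contraction once $\kappa$ reaches a constant $\kappa_0$ that depends on neither player's values or bias. For $\kappa\ge2\kappa_0$ and defense budget $B$, the defender's forecast error in round $t$ is at most $5\kappa B/\sqrt t$, for any number of assets. With a suitable increasing schedule for $\kappa$, the defense converges to equilibrium against every no-regret attacker. Ordinary best response dynamics have no such guarantee. For every pair of Prelec parameters we construct a four-asset game whose equilibrium is linearly unstable for all constant damping rates. If exactly one player is biased, the true payoffs of this game can be taken to be zero-sum.
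\end{abstract}

\section{Introduction}
The operator of a cyber-physical system has to spread a limited security budget over many assets, while an adversary decides how to spread an attack over the same assets. This conflict is commonly modeled as a simultaneous move game in which the probability of compromising an asset depends on both investments \cite{guan,xu}. The decisions are made by people, who overweight small probabilities and underweight large ones \cite{kt,prelec}. A growing literature therefore studies the equilibria of security games under probability weighting \cite{tcns,bascps,source}.

Abdallah, Cason, Bagchi and Sundaram \cite{source} introduced the Behavioral Multi-Target Security Game, in which both players are strategic and both may be biased. They studied existence and uniqueness of its pure strategy Nash equilibrium (PNE), and proposed testing its predictions on human subjects. Their conclusions about bias come from equilibria computed by best response dynamics, as do those of \cite{bascps} for attack graphs. However, \cite{source} does not show that these dynamics, or any others, converge. The question matters beyond computation. A defender rarely knows the attacker's values or bias, so she cannot calculate the equilibrium and can only arrive at it by learning.

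Natural learning dynamics are known to converge in zero-sum games \cite{hs}, potential games \cite{ms}, supermodular games with a unique equilibrium \cite{mr}, and games satisfying Rosen's diagonal concavity condition \cite{rosen}. In general they fail \cite{hm}. Recent work treats best response dynamics in classes of concave games, including some multi-battlefield contests \cite{cbr}, and fictitious play without expected utility in two-action games \cite{liang}. Closest to our setting, Xu and Lui \cite{xu} compute the equilibrium of a multi-target game with unbiased players and common asset values. They use a centralized bisection on the two budget multipliers, which needs both payoff functions. To our knowledge, none of these results gives convergent dynamics for the game of \cite{source}.

In this paper, we give a simple rule for the defender that converges in every instance of that game satisfying Assumption~\ref{ass} below. She best responds to the observed attack after correcting it for the displacement she expects her own move to cause. The rule uses neither the attacker's values nor her bias. If the conjectured displacement is large enough and the attacker best responds, the rule is a global contraction (Theorem~\ref{thm:main}) and satisfies a last-iterate bound independent of the number of assets (Theorem~\ref{thm:rate}). With an increasing schedule, it converges against every no-regret attacker (Theorem~\ref{thm:learn}). We then show that best response dynamics can be locally unstable at every constant damping rate, and that bias alone can cause this (Theorem~\ref{thm:unstable}).

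The rule is a form of conjectural variation \cite{fig}. Its analysis draws on the stability of markets with gross substitutes \cite{abh} and on the link between order preservation and $\ell_1$ nonexpansiveness \cite{ct}. In operator terms it is a forward-backward splitting in $\ell_1$, a method studied in \cite{davydov}. Our contribution is to find this structure in the game, by pairing the attacker's best response with the \emph{inverse} of the defender's.

\section{The Security Game Framework}
This section recalls the model of \cite{source} and states our assumptions.

\subsection{Players and Perceived Payoffs}
There are $n\ge2$ assets. The compromise of asset $i$ costs the defender $\D$ an amount $L_i>0$ and earns the attacker $\A$ an amount $G_i>0$. With budgets $B,P>0$, the strategy sets are
\[
X=\{\x\ge0:\textstyle\sum_i x_i=B\},\quad Y=\{\y\ge0:\sum_i y_i=P\}.
\]
Allowing unspent budget, as in \cite{source}, gives the same equilibria. Asset $i$ is compromised with probability $p_i(x_i,y_i)$. Player $k\in\{\D,\A\}$ perceives a probability $p$ through the Prelec function $w_k(p)=\exp[-(-\log p)^{\alpha_k}]$, where $\alpha_k\in(0,1]$. She is \emph{biased} if $\alpha_k<1$. The defender minimizes $C_\D$ and the attacker maximizes $U_\A$, where
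\begin{align*}
C_\D(\x,\y)&=\textstyle\sum_i L_i\,w_\D(p_i(x_i,y_i)),\\
U_\A(\x,\y)&=\textstyle\sum_i G_i\,w_\A(p_i(x_i,y_i)).
\end{align*}

\subsection{Success Functions}
\begin{assumption}\label{ass}
Each $p=p_i$ is twice continuously differentiable on $\mathbb{R}_{\ge0}^2$ and has the following properties, where subscripts $x,y$ denote partial derivatives.
\begin{itemize}
\item $p(x,0)=0$ and $p<1/e$.
\item $p_y>0$ and $p_{yy}<0$.
\item For $y>0$, $p_x<0$ and $p$ is log-convex in $x$.
\item $p\,p_{xy}\le p_xp_y$.
\end{itemize}
\end{assumption}
These are the conditions of \cite[Theorem 1]{source}, with continuous second derivatives and with monotonicity and concavity taken strictly. They are in force throughout. We do not need the further condition in \cite{source} that $p\to0$ as $x\to\infty$, although our examples satisfy it. Define
\[
\kappa_0=\max_i\ \max_{[0,B]\times[0,P]}\frac{|(p_i)_{xy}|}{|(p_i)_{yy}|}\in(0,\infty).
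\]
The main example of \cite{source},
\begin{equation}\label{eq:exp}
p_i(x,y)=e^{-x-a_i}(1-e^{-y}),\qquad a_i\ge1,
\end{equation}
satisfies Assumption~\ref{ass} with $\kappa_0=1$.

We write $\|\cdot\|$ for the $\ell_1$ norm. If the entries of $\mathbf z$ sum to zero, then
\begin{equation}\label{eq:half}
\|\mathbf z\|=2\textstyle\sum_i\max\{z_i,0\}.
\end{equation}

\section{Properties of the Best Responses}\label{sec:br}
In this section, we prove one inequality for each player's best response. All of our convergence results follow from these two inequalities.

\subsection{Marginal Returns}
For $s\ge1$, let $f_k(s)=\alpha_ks^{\alpha_k-1}e^{-s^{\alpha_k}}$ and
\[
h_k(s)=-\frac{f_k'(s)}{f_k(s)}=\alpha_ks^{\alpha_k-1}+\frac{1-\alpha_k}{s}.
\]
Then $h_k(1)=1$ and
\begin{equation}\label{eq:h}
1/s\le h_k(s)\le1.
\end{equation}
With $s=-\log p$ we have $w_k'(p)=f_k(s)/p$ and $pw_k''/w_k'=h_k(s)-1$. In particular, $w_k$ is concave on $[0,1/e]$.

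For $p=p_i$ and $y>0$, put $q=-p_x/p>0$ and $r=p_y/p>0$. The players' perceived marginal returns on asset $i$ are
\[
D_i(x,y)=L_if_\D(s)\,q,\qquad A_i(x,y)=G_if_\A(s)\,r.
\]

\begin{lemma}\label{lem:signs}
(i) $D_i$ extends continuously to $y=0$ with $D_i(x,0)=0$. For $y>0$, we have $\partial_xD_i<0<\partial_yD_i$.

(ii) $A_i$ extends continuously to $y=0$ with values in $(0,\infty]$. On $[0,B]\times(0,P]$, we have $0<-\partial_xA_i\le-\kappa_0\,\partial_yA_i$.
\end{lemma}
\begin{proof}
Since $s_x=q$ and $s_y=-r$,
\begin{equation}\label{eq:logs}
\begin{aligned}
\partial_x\log D_i&=-h_\D q+q_x/q,\\
\partial_y\log D_i&=h_\D r+q_y/q,\\
\partial_x\log A_i&=(1-h_\A)q+p_{xy}/p_y,\\
\partial_y\log A_i&=-(1-h_\A)r+p_{yy}/p_y.
\end{aligned}
\end{equation}
Assumption~\ref{ass} gives $q_x\le0$, $q_y\ge0$ and $p_{xy}/p_y\le-q$. The signs in (i) follow. By \eqref{eq:h},
\[
0<-\partial_x\log A_i\le\frac{|p_{xy}|}{p_y}\le\kappa_0\frac{|p_{yy}|}{p_y}\le-\kappa_0\,\partial_y\log A_i.
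\]
On any rectangle $[0,\bar x]\times[0,\bar y]$ we have $|p_x|\le y\max|p_{xy}|$ and $p\ge y\min p_y$, so $q$ is bounded. As $y\to0$ we have $f_\D(s)\to0$, and hence $D_i\to0$. Finally, $A_i=G_iw_\A'(p)p_y$, and $w_\A'$ has a limit in $(0,\infty]$ at $0$ by concavity.
\end{proof}

Thus $C_\D$ is convex in $\x$, and $U_\A$ is strictly concave in $\y$. A defense $\x\in X$ is a best response to $\y\in Y$ if and only if, for some $\lambda$ and all $i$,
\begin{equation}\label{eq:kktD}
D_i(x_i,y_i)\le\lambda,\quad\text{with equality if }x_i>0.
\end{equation}
Likewise, $\y$ is a best response to $\x$ if and only if, for some finite $\mu$ and all $i$,
\begin{equation}\label{eq:kktA}
A_i(x_i,y_i)\le\mu,\quad\text{with equality if }y_i>0.
\end{equation}
Some $y_j$ is at least $P/n$, so
\begin{equation}\label{eq:lam}
\lambda\ge\lambda_0:=\min_jD_j(B,P/n)>0.
\end{equation}
The defender therefore invests only in attacked assets, and on those her cost is strictly convex. Hence the best responses $\BR_\D(\y)$ and $\BR_\A(\x)$ are unique. They are continuous by the maximum theorem.

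\subsection{Two Inequalities in the $\ell_1$ Norm}
It helps to read the defense as a vector of prices. The attacker's best response is then a demand, and the attack that would justify a given defense is a supply. The next two lemmas express that both behave as they would for substitute goods.

\begin{lemma}\label{lem:def}
There is a $\gamma>0$, independent of $G_1,\dots,G_n$ and $\alpha_\A$, with the following property. If $\x=\BR_\D(\y)$ and $\x'=\BR_\D(\y')$, then for all $\kappa\ge0$,
\[
(\kappa+\gamma)\|\x-\x'\|\le\|\kappa(\x-\x')+\y-\y'\|.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:signs}(i), there is a $\delta\in(0,P/2)$ such that every $D_i$ is below $\lambda_0$ on $[0,B]\times[0,2\delta]$. By compactness, there is a $\gamma\in(0,\delta/B]$ such that
\[
\gamma\,\partial_yD_i<-\partial_xD_i\quad\text{on }Q=[0,B]\times[\delta,P]
\]
for all $i$.

Let $\lambda,\lambda'$ be the multipliers in \eqref{eq:kktD}. By symmetry, assume $\lambda\ge\lambda'$. Consider an asset with $\Delta_i=x_i-x_i'>0$. Then $D_i(x_i,y_i)=\lambda\ge\lambda_0$, so $y_i>2\delta$. The segment from $(x_i,y_i)$ to $(x_i',y_i-\gamma\Delta_i)$ lies in $Q$, and $D_i$ strictly increases along it. Therefore
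\[
D_i(x_i',y_i-\gamma\Delta_i)>\lambda\ge\lambda'\ge D_i(x_i',y_i').
\]
This gives $y_i-y_i'>\gamma\Delta_i$, that is, $\kappa\Delta_i+y_i-y_i'>(\kappa+\gamma)\Delta_i$. Sum over these assets and apply \eqref{eq:half}.
\end{proof}

\begin{lemma}\label{lem:att}
If $\y=\BR_\A(\x)$ and $\y'=\BR_\A(\x')$, then for all $\kappa\ge\kappa_0$,
\[
\|\kappa(\x-\x')+\y-\y'\|\le\kappa\|\x-\x'\|.
\]
\end{lemma}
\begin{proof}
By symmetry, assume that the multipliers in \eqref{eq:kktA} satisfy $\mu\ge\mu'$. Write $\Delta_i=x_i-x_i'$ and $E_i=y_i-y_i'$. By \eqref{eq:half}, it suffices to show that $\kappa\Delta_i+E_i\le\kappa\max\{\Delta_i,0\}$ for each $i$.

If this fails, then $E_i>0$ and $E_i>-\kappa\Delta_i$. By Lemma~\ref{lem:signs}(ii), these imply $\Delta_i\,\partial_xA_i+E_i\,\partial_yA_i<0$ on the open segment from $(x_i',y_i')$ to $(x_i,y_i)$. Since $y_i>0$, we obtain
\[
\mu=A_i(x_i,y_i)<A_i(x_i',y_i')\le\mu',
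\]
a contradiction.
\end{proof}

\section{Convergence to the Nash Equilibrium}\label{sec:conv}
In this section, we define the defender's rule and prove that it converges, first against a best-responding attacker and then against attackers who are themselves learning.

\subsection{The Displacement Rule}
\begin{definition}
Let $\kappa>0$. Having played $\x\in X$ and observed $\y\in Y$, a defender who follows the \emph{displacement rule} chooses a new defense $\x^+\in X$ and a forecast $\hat\y\in Y$ such that
\begin{equation}\label{eq:rule}
\x^+=\BR_\D(\hat\y),\qquad\hat\y=\y-\kappa(\x^+-\x).
\end{equation}
\end{definition}
Setting $\kappa=0$ would give the ordinary best response. For the success function \eqref{eq:exp} we may take $\kappa=1$. The defender then acts as if the total investment $x_i+y_i$ on each asset will stay fixed.

\begin{lemma}\label{lem:rule}
System \eqref{eq:rule} has exactly one solution in $X\times Y$. It satisfies $C_\D(\x^+,\y)\le C_\D(\x,\y)$.
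\end{lemma}
\begin{proof}
Set $D_i(x,y)=0$ for $y<0$. Let $\x^+$ maximize
\[
\sum_i\int_0^{z_i}D_i\big(z,\,y_i-\kappa(z-x_i)\big)\,dz
\]
over $\mathbf z\in X$, and define $\hat\y$ by the second equation in \eqref{eq:rule}. The optimality conditions are \eqref{eq:kktD} for the pair $(\x^+,\hat\y)$. The entries of $\hat\y$ sum to $P$, so one of them is positive and $\lambda>0$. If $x_i^+>0$, then $D_i(x_i^+,\hat y_i)=\lambda$ forces $\hat y_i>0$. If $x_i^+=0$, then $\hat y_i=y_i+\kappa x_i\ge0$. Hence $\hat\y\in Y$ and \eqref{eq:rule} holds. Any two solutions have the same value of $\kappa\x^++\hat\y$, so they coincide by Lemma~\ref{lem:def}.

By convexity, and because the entries of $\x^+-\x$ sum to zero,
\[
C_\D(\x,\y)-C_\D(\x^+,\y)\ge\sum_i\big(D_i(x_i^+,y_i)-\lambda\big)(x_i^+-x_i).
\]
Each term is nonnegative by \eqref{eq:kktD}, since $y_i-\hat y_i$ has the sign of $x_i^+-x_i$.
\end{proof}

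Each step is thus a separable concave program with one budget constraint, like an ordinary best response. It never increases the defender's perceived cost against the attack she observed.

\subsection{Global Convergence}
Let $\mathcal T(\x)$ denote the defense $\x^+$ obtained from the pair $(\x,\BR_\A(\x))$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\kappa\ge\kappa_0$. For any asset values and any $\alpha_\D,\alpha_\A\in(0,1]$,
\[
\|\mathcal T(\x)-\mathcal T(\x')\|\le\frac{\kappa}{\kappa+\gamma}\|\x-\x'\|\quad\forall\,\x,\x'\in X,
\]
with $\gamma$ as in Lemma~\ref{lem:def}. The game has a unique PNE $(\x^*,\y^*)$. From every $\x^0\in X$, the play $\y^t=\BR_\A(\x^t)$, $\x^{t+1}=\mathcal T(\x^t)$ satisfies
\begin{align*}
\|\x^t-\x^*\|&\le2B\Big(\frac{\kappa}{\kappa+\gamma}\Big)^t,\\
\|\y^t-\y^*\|&\le2\kappa_0\|\x^t-\x^*\|.
\end{align*}
\end{theorem}
\begin{proof}
Let $\y,\y'$ be the attacker's best responses to $\x,\x'$, and let $\hat\y,\hat\y'$ be the resulting forecasts. By \eqref{eq:rule}, $\kappa\mathcal T(\x)+\hat\y=\kappa\x+\y$, and likewise for $\x'$. Lemmas~\ref{lem:def} and~\ref{lem:att} give
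\begin{align*}
(\kappa+\gamma)\|\mathcal T(\x)-\mathcal T(\x')\|&\le\|\kappa(\x-\x')+\y-\y'\|\\
&\le\kappa\|\x-\x'\|.
\end{align*}
By Lemma~\ref{lem:rule}, $\mathcal T(\x)=\x$ if and only if $\x=\BR_\D(\BR_\A(\x))$. Banach's fixed point theorem now yields the unique PNE and the bound on $\x^t$. The bound on $\y^t$ follows from Lemma~\ref{lem:att} with parameter $\kappa_0$ and the triangle inequality.
\end{proof}

\begin{remark}
The attacker need not see the current defense. Suppose instead that $\y^t=\BR_\A(\x^{t-1})$. The defender can apply the rule to $(\x^{t-1},\y^t)$, so that $\x^{t+1}=\mathcal T(\x^{t-1})$, and play again converges geometrically.
\end{remark}

\subsection{A Rate Independent of the Number of Assets}
The constant $\gamma$ depends on the instance and may be small. The next bound does not involve it. Its proof compares iterates at different times, an idea used for averaged nonexpansive maps in \cite{bb,csv}. We write $\hat\y^t$ for the forecast to which $\x^t$ is a best response.

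\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let $\kappa\ge2\kappa_0$. For every $t\ge1$,
\begin{equation}\label{eq:rate}
\|\y^t-\hat\y^t\|\le\frac{5\kappa B}{\sqrt t}.
\end{equation}
At $(\x^t,\y^t)$, the attacker cannot gain by deviating, and the defender can lower her perceived cost by at most
\[
2\,w_\D\big(\min\{1,5\kappa KB/\sqrt t\}\big)\textstyle\sum_iL_i,
\]
where $K$ bounds every $(p_i)_y$ on $[0,B]\times[0,P]$.
\end{theorem}
\begin{proof}
Let $\delta_k(j)=\|\x^{k+j}-\x^k\|\in[0,2B]$. By Theorem~\ref{thm:main}, this is nonincreasing in $k$. Fix $k\ge0$ and $j\ge1$, and put
\[
\Delta=\x^{k+j}-\x^k,\qquad\Delta'=\x^{k+j+1}-\x^{k+1},
\]
and $E=\y^{k+j}-\y^k$. By \eqref{eq:rule}, $\hat\y^{k+j+1}-\hat\y^{k+1}=E-\kappa(\Delta'-\Delta)$. Apply Lemma~\ref{lem:def} with parameter $3\kappa/2$, and then Lemma~\ref{lem:att} with parameter $\kappa/2$:
\begin{align*}
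\tfrac{3\kappa}2\|\Delta'\|&\le\big\|\tfrac\kappa2(\Delta'+\Delta)+\big(\tfrac\kappa2\Delta+E\big)\big\|\\
&\le\tfrac\kappa2\|\Delta'+\Delta\|+\tfrac\kappa2\|\Delta\|.
\end{align*}
Now $\Delta'+\Delta=(\x^{k+j+1}-\x^k)+(\x^{k+j}-\x^{k+1})$. Hence $3\delta_{k+1}(j)\le\delta_k(j+1)+\delta_k(j-1)+\delta_k(j)$, or equivalently
\[
2\delta_k(j)-\delta_k(j+1)-\delta_k(j-1)\le3\big(\delta_k(j)-\delta_{k+1}(j)\big).
\]
Let $H=\lceil\sqrt t\,\rceil$. Multiply by $H-j$ and sum over $1\le j<H$. Since $\delta_k(0)=0$, the left side becomes $H\delta_k(1)-\delta_k(H)$. Next sum over $0\le k<t$. The right side telescopes, and we obtain
\[
Ht\,\delta_{t-1}(1)\le2Bt+3BH(H-1).
\]
Thus $\delta_{t-1}(1)\le5B/\sqrt t$. Since $\y^t-\hat\y^t=\kappa(\x^t-\x^{t-1})+\y^t-\y^{t-1}$, Lemma~\ref{lem:att} gives \eqref{eq:rate}.

On $[0,1/e]$ the function $w_\D$ is concave and increasing with $w_\D(0)=0$, so $|w_\D(p)-w_\D(p')|\le w_\D(|p-p'|)$. By \eqref{eq:rate}, the functions $C_\D(\cdot,\y^t)$ and $C_\D(\cdot,\hat\y^t)$ therefore differ everywhere by at most half the stated amount. The defense $\x^t$ minimizes the second one, which proves the last claim.
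\end{proof}

For the success function \eqref{eq:exp} and $\kappa=2$, the forecast error is at most $10B/\sqrt t$, whatever the values, the biases, the attack budget and the number of assets.

\subsection{Attackers Who Learn}
We now allow an arbitrary sequence of attacks $\y^t\in Y$. The attacker has \emph{no regret} if, along the realized play,
\[
\limsup_{t\to\infty}\ \max_{\y\in Y}\frac1t\sum_{k<t}\big[U_\A(\x^k,\y)-U_\A(\x^k,\y^k)\big]\le0.
\]
Part (ii) below uses the familiar device of letting one player adapt more slowly than the other \cite{borkar}.

\begin{theorem}\label{thm:learn}
Under Assumption~\ref{ass}, let $\x^{t+1}$ be obtained from $(\x^t,\y^t)$ by the displacement rule with parameter $\kappa_t\ge\kappa_0$. Let $\eps_t=\|\y^t-\BR_\A(\x^t)\|$.

(i) If $\sum_t1/\kappa_t=\infty$, then
\[
\limsup_t\|\x^t-\x^*\|\le\gamma^{-1}\limsup_t\eps_t.
\]

(ii) If $\kappa_t=\kappa_0(t+3)\log(t+3)$ and the attacker has no regret, then $\x^t\to\x^*$ and $\frac1t\sum_{k<t}\|\y^k-\y^*\|\to0$.
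\end{theorem}
\begin{proof}
Let $\rho_t=\|\x^t-\x^*\|$ and $\omega_t=\gamma/(\kappa_t+\gamma)$. In both parts $\sum_t\omega_t=\infty$, so $\prod_t(1-\omega_t)=0$. Consequently, any real sequence with $z_{t+1}\le(1-\omega_t)z_t+\omega_t\beta_t$ satisfies $\limsup z_t\le\limsup\beta_t$.

(i) Comparing with $(\x^*,\y^*)$ in Lemmas~\ref{lem:def} and~\ref{lem:att} gives
\begin{equation}\label{eq:robust}
(\kappa_t+\gamma)\rho_{t+1}\le\|\kappa_t(\x^t-\x^*)+\y^t-\y^*\|\le\kappa_t\rho_t+\eps_t.
\end{equation}
Take $z_t=\rho_t$ and $\beta_t=\eps_t/\gamma$.

(ii) By \eqref{eq:rule}, $\|\x^{j+1}-\x^j\|\le2P/\kappa_j$. Hence
\begin{equation}\label{eq:slow}
\sum_{k<t}\|\x^k-\x^t\|\le\sum_{j<t}\frac{2P(j+1)}{\kappa_j}=o(t).
\end{equation}
Let $\Gamma(\x,\y)=U_\A(\x,\BR_\A(\x))-U_\A(\x,\y)\ge0$. No regret against the fixed attack $\BR_\A(\x^t)$ gives
\[
\sum_{k<t}\Gamma(\x^k,\y^k)\le\sum_{k<t}\Gamma(\x^k,\BR_\A(\x^t))+o(t).
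\]
The function $\Gamma(\x,\BR_\A(\x'))$ is uniformly continuous and vanishes when $\x=\x'$. By \eqref{eq:slow}, the right side is therefore $o(t)$. By compactness and uniqueness of best responses, $\Gamma$ is bounded away from zero on the set where $\|\y-\BR_\A(\x)\|\ge\delta$, for each $\delta>0$. It follows that $S_t:=\sum_{k<t}\eps_k=o(t)$.

Put $z_t=\rho_t-S_t/\kappa_t$. Then \eqref{eq:robust} implies
\[
z_{t+1}\le(1-\omega_t)z_t+S_{t+1}\Big(\frac1{\kappa_t}-\frac1{\kappa_{t+1}}\Big).
\]
The last term is $o(t)\cdot O(1/(t\kappa_t))=o(\omega_t)$, so $\limsup z_t\le0$. Since $S_t/\kappa_t\to0$, we get $\rho_t\to0$. Finally, $\|\y^k-\y^*\|\le\eps_k+2\kappa_0\rho_k$, and the right side tends to zero on average.
\end{proof}

\section{Instability of Best Response Dynamics}\label{sec:unstable}
In this section, we show that slowing down ordinary best responses cannot replace the displacement rule. The \emph{simultaneous} dynamics with rates $\theta_\D,\theta_\A\in(0,1]$ are
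\begin{align*}
\x^{t+1}&=(1-\theta_\D)\x^t+\theta_\D\BR_\D(\y^t),\\
\y^{t+1}&=(1-\theta_\A)\y^t+\theta_\A\BR_\A(\x^t).
\end{align*}
The \emph{alternating} dynamics use $\BR_\A(\x^{t+1})$ in the second line. The \emph{continuous} dynamics with rates $\theta_\D,\theta_\A>0$ are
\[
\dot\x=\theta_\D(\BR_\D(\y)-\x),\qquad\dot\y=\theta_\A(\BR_\A(\x)-\y).
\]
With equal rates, these are continuous-time fictitious play up to a change of time. A PNE is \emph{linearly unstable} if the linearization there has an eigenvalue of modulus above one (in discrete time) or with positive real part (in continuous time).

\subsection{Linearization at the Equilibrium}
Consider an interior PNE, meaning one at which all investments are positive. By Lemma~\ref{lem:signs}, we can define positive numbers $b_i,c_i,d_i,\ell_i$ at this point by
\begin{align*}
\partial_x\log D_i&=-1/d_i,&\partial_y\log D_i&=b_i/d_i,\\
\partial_x\log A_i&=-c_i/\ell_i,&\partial_y\log A_i&=-1/\ell_i.
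\end{align*}
By the implicit function theorem, both best responses are continuously differentiable nearby. Their derivatives act on vectors with zero sum. Differentiating \eqref{eq:kktD} and \eqref{eq:kktA} gives
\[
(J_\D\eta)_i=b_i\eta_i-\Lambda d_i,\qquad(J_\A\xi)_i=-c_i\xi_i-M\ell_i,
\]
where the scalars $\Lambda$ and $M$ make the results sum to zero. Put
\[
u_i=b_i\ell_i,\qquad v_i=c_id_i,\qquad m_i=b_ic_i=\frac{u_iv_i}{d_i\ell_i}.
\]
For complex $\nu$, write $\av z=\sum_iz_i/(m_i+\nu)$ and define
\[
\Phi(\nu)=\av u\av v+\nu\av d\av\ell.
\]

\begin{lemma}\label{lem:spec}
Let $\nu$ be a nonreal zero of $\Phi$.

(i) If $\re\nu>1$, the PNE is linearly unstable under all three dynamics, for all rates.

(ii) If $\re\sqrt\nu>1$, it is linearly unstable under the simultaneous and continuous dynamics whenever $\theta_\D=\theta_\A$.
\end{lemma}
\begin{proof}
Since $\Phi(\nu)=0$, there is a pair $(\Lambda,M)\ne0$ with $\Lambda\av v=M\av\ell$ and $\nu\Lambda\av d=-M\av u$. The vectors with entries
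\[
\eta_i=\frac{\Lambda v_i-M\ell_i}{m_i+\nu},\qquad\xi_i=-\frac{\nu\Lambda d_i+Mu_i}{m_i+\nu}
\]
then sum to zero. They satisfy $\xi_i=b_i\eta_i-\Lambda d_i$ and $\nu\eta_i=-c_i\xi_i-M\ell_i$, so $J_\D\eta=\xi$ and $J_\A\xi=\nu\eta$. If $\eta=0$, these equations force $\Lambda=M=0$. Hence $\eta$ and $\xi$ are nonzero, and each linearization preserves the plane spanned by $(\xi,0)$ and $(0,\eta)$.

On this plane the continuous dynamics have the matrix
\[
N=\begin{bmatrix}-\theta_\D&\theta_\D\\ \theta_\A\nu&-\theta_\A\end{bmatrix},
\]
and the simultaneous dynamics have the matrix $I+N$. Both are unstable if $N$ has an eigenvalue with positive real part. With equal rates $\theta$, one eigenvalue is $\theta(\sqrt\nu-1)$, which proves (ii).

Now let $\re\nu>1$. The eigenvalues $z_1,z_2$ of $N$ have a real sum, so
\[
\re(z_1z_2)=\re z_1\re z_2+(\operatorname{Im}z_1)^2.
\]
Their product $\theta_\D\theta_\A(1-\nu)$ has negative real part. Hence one of them has positive real part.

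For the alternating dynamics, the eigenvalues on the plane satisfy
\begin{align*}
z_1z_2&=(1-\theta_\D)(1-\theta_\A)\ge0,\\
(1-z_1)(1-z_2)&=\theta_\D\theta_\A(1-\nu).
\end{align*}
The real part of the second product is at least $1-|z_1|-|z_2|+|z_1||z_2|$. Thus $(1-|z_1|)(1-|z_2|)<0$, and one eigenvalue has modulus above one.
\end{proof}

The next lemma builds a game with prescribed coefficients. Let $R=f_\D h_\D/(f_\A h_\A)$.

\begin{lemma}\label{lem:real}
Suppose that $u_i,v_i,d_i,\ell_i>0$ and $s_i>1$ satisfy
\begin{align}
v_i\,h_\D(s_i)&<\ell_i\,h_\A(s_i),\label{eq:I}\\
u_i\,(1-h_\A(s_i))&<d_i\,h_\D(s_i)\label{eq:II}
\end{align}
for all $i$. Then some game satisfying Assumption~\ref{ass} has an interior PNE with these coefficients, and its values satisfy $G_i/L_i=R(s_i)v_i/u_i$.
\end{lemma}
\begin{proof}
We treat one asset at a time, drop the index, and evaluate $f_k$ and $h_k$ at $s$. Put $q=v/(d\ell h_\A)$ and $r=u/(d\ell h_\D)$. By \eqref{eq:I} and \eqref{eq:II}, the numbers
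\[
\chi=1/d-h_\D q,\qquad\psi=1/\ell-(1-h_\A)r
\]
are positive. Pick $x^*,y^*>0$ with $qx^*<(s-1)/2$ and $ry^*<1$. Let $p(x,y)=e^{-\sigma(x)}g(y)$, where $\sigma$ and $g$ are smooth functions with the following properties.
\begin{itemize}
\item $\sigma(0)=1$, $\sigma'>q/2$ and $\sigma''<0$. At $x^*$, we have $\sigma=(1+s)/2$, $\sigma'=q$ and $\sigma''=-\chi\sigma'$.
\item $g(0)=0$, $g<1$ and $g'>0>g''$. At $y^*$, we have $g=e^{(1-s)/2}$, $g'=rg$ and $g''=-\psi g'$.
\end{itemize}
To obtain them, choose $\sigma'$ and $g'$ to be positive functions with negative derivative, with the prescribed values and slopes at $x^*$ and $y^*$, and with the prescribed integrals over $[0,x^*]$ and $[0,y^*]$. This is possible because those integrals exceed $x^*\sigma'(x^*)$ and $y^*g'(y^*)$. Beyond these points, keep $\sigma'$ above $q/2$, and let $g'$ decay fast enough that $g<1$.

This $p$ satisfies Assumption~\ref{ass}, with equality in the last condition, and $p(x^*,y^*)=e^{-s}$. By \eqref{eq:logs}, it has the required coefficients at $(x^*,y^*)$. Take $L=1/(f_\D q)$ and $G=1/(f_\A r)$, so that $G/L=R(s)v/u$. With $B=\sum_ix_i^*$ and $P=\sum_iy_i^*$, conditions \eqref{eq:kktD} and \eqref{eq:kktA} hold with $\lambda=\mu=1$.
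\end{proof}

\subsection{Instability at All Rates}
\begin{theorem}\label{thm:unstable}
For every $\alpha_\D,\alpha_\A\in(0,1]$, there is a four-asset game satisfying Assumption~\ref{ass} whose unique PNE is linearly unstable under the simultaneous, alternating and continuous dynamics, for all rates. If $\alpha_\A<\alpha_\D$ or $\alpha_\D<\alpha_\A=1$, the game can be chosen with $G_i=L_i$ for all $i$.
\end{theorem}
\begin{proof}
For $0<\eps\le1/64$, take the following coefficients.
\[
\begin{array}{c|cccc|c}
i&u_i&v_i&d_i&\ell_i&m_i\\\hline
1&1&\eps^6&\eps^2&\eps^5&\eps^{-1}\\
2&1&\eps^6&\eps^8&\eps^{-1}&\eps^{-1}\\
3&1&\eps^6&\eps^4&\eps&\eps\\
4&\eps^5&64\eps^3&\eps^4&\eps&64\eps^3
\end{array}
\]
As $\eps\to0$, locally uniformly in $\re\nu>0$,
\[
\av u\to\frac1\nu,\quad\frac{\av v}{\eps^3}\to\frac{64}\nu,\quad\frac{\av d}{\eps^3}\to1,\quad\av\ell\to1.
\]
Thus $\eps^{-3}\Phi(\nu)\to64/\nu^2+\nu$, which vanishes at $\nu=2+2\sqrt3\,\mathrm i$. By Hurwitz's theorem, $\Phi$ has a nonreal zero with real part above one for all small $\eps$. By Lemmas~\ref{lem:spec} and~\ref{lem:real}, it remains to choose the $s_i$.

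We will take every $s_i$ in $(1,1/\eps)$. Since $v_i/\ell_i\le\eps$, condition \eqref{eq:I} then follows from \eqref{eq:h}. Since $u_4/d_4=\eps$, so does \eqref{eq:II} for $i=4$. For $i\le3$, condition \eqref{eq:II} holds if $s_i$ is close enough to $1$, and it holds for all $s_i$ if $\alpha_\A=1$. Taking all $s_i$ close to $1$ proves the first claim.

For the second claim, take $s_1=s_2=s_3$. It suffices to arrange
\begin{equation}\label{eq:ratio}
R(s_1)/R(s_4)=64\eps^{-8}.
\end{equation}
Indeed, $G_i/L_i$ is then the same for all $i$, and rescaling the gains changes no best response. The function $R$ is positive and continuous on $[1,\infty)$, and as $s\to\infty$,
\[
\log R(s)=s^{\alpha_\A}-s^{\alpha_\D}+O(\log s).
\]

If $\alpha_\D<\alpha_\A=1$, take $s_4=2$. Since $R(1/\eps)$ grows faster than every power of $1/\eps$, the intermediate value theorem gives an $s_1\in(2,1/\eps)$ satisfying \eqref{eq:ratio} when $\eps$ is small.

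If $\alpha_\A<\alpha_\D$, first take $\eps$ so small that $64R(1/\eps)<\eps^8\min_{[1,2]}R$. Then take $s_1\in(1,2)$ close enough to $1$ for \eqref{eq:II}. The intermediate value theorem gives an $s_4\in(s_1,1/\eps)$ satisfying \eqref{eq:ratio}.
\end{proof}

When $G_i=L_i$ and $\alpha_\D=\alpha_\A$, the game is zero-sum and convex-concave, and the continuous dynamics with equal rates converge \cite{hs}. By Theorem~\ref{thm:unstable}, an arbitrarily slight bias in just one player removes this guarantee.

\begin{remark}
The uniqueness proof in \cite[Theorem 2]{source} asserts that, for commonly ordered values, Rosen's weighted Jacobian has a negative definite symmetric part for some weights $r_1,r_2>0$. This fails in the games above with $G_i=L_i$. Take $\xi,\eta$ from Lemma~\ref{lem:spec} and $\omega=\sqrt\nu$, so that $\re\omega>1$. At the PNE, the sesquilinear form of that Jacobian on the vector $(\xi,\omega\eta)$ equals
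\[
(\omega-1)\Big(r_1\lambda\sum_i\frac{|\xi_i|^2}{d_i}+r_2\mu|\omega|^2\sum_i\frac{|\eta_i|^2}{\ell_i}\Big),
\]
which has positive real part. The uniqueness conclusion itself holds under Assumption~\ref{ass}, by Theorem~\ref{thm:main}.
\end{remark}

\subsection{The Exponential Success Function}
The success functions in Theorem~\ref{thm:unstable} were built for the purpose. With equal rates, instability also occurs in the standard family.

\begin{proposition}
Fix $\alpha_\D<1$. For every $\alpha_\A<1$ sufficiently close to $1$, there is a three-asset game with success function \eqref{eq:exp} and $a_i=1$ whose PNE is linearly unstable under the simultaneous and continuous dynamics whenever $\theta_\D=\theta_\A$.
\end{proposition}
\begin{proof}
For this success function, \eqref{eq:logs} gives
\begin{gather*}
d_i=\frac1{h_\D},\quad u_i=\frac1{e^{y_i}-h_\A},\quad\ell_i=(e^{y_i}-1)u_i,\\
v_i=h_\A\ell_id_i,\qquad m_i=h_\A u_i,
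\end{gather*}
with $h_k$ evaluated at $s_i=-\log p_i$. Let $\alpha_\A=1-\eps$, $\tau=\eps\log(1/\eps)$ and $\bar d=(2,1,22)$. Take
\[
\y^*=(\sqrt\tau,\tau,\tau^2),\qquad s_i=\bar d_i^{\,1/(1-\alpha_\D)}/\eps.
\]
The corresponding investments $x_i^*=s_i-1+\log(1-e^{-y_i^*})$ are positive for small $\eps$. Choose the values and budgets so that \eqref{eq:kktD} and \eqref{eq:kktA} hold at $(\x^*,\y^*)$.

As $\eps\to0$, we have $1-h_\A(s_i)\sim\tau$ and $d_i\sim C\bar d_i$, where $C=\eps^{\alpha_\D-1}/\alpha_\D$. Hence $\tau u$ and $\tau m$ tend to $(0,\frac12,1)$, and $\ell$ tends to $(1,\frac12,0)$. Substitution gives, locally uniformly for nonreal $\zeta$,
\[
\frac{\Phi(\zeta/\tau)}{C\tau}\to\frac{75\zeta^2+40\zeta+6}{\zeta(2\zeta+1)(\zeta+1)}.
\]
The numerator has discriminant $-200$. By Hurwitz's theorem, $\Phi$ has a zero $\nu$ for which $\tau\nu$ tends to a nonreal limit. Thus $\re\sqrt\nu\to\infty$, and Lemma~\ref{lem:spec}(ii) applies.
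\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, the equilibrium of the Behavioral Multi-Target Security Game can be learned by a defender who observes the attack but knows neither the attacker's values nor her bias. Anticipating enough displacement makes play against a best-responding attacker a contraction and gives a rate independent of the number of assets. With an increasing schedule, the same rule converges against all no-regret attackers. Best response dynamics, in contrast, can be unstable at every constant rate.

Our instability results are local, and we have not determined whether they extend to equal values when $\alpha_\D<\alpha_\A<1$. It is also open whether the displacement rule converges when several defenders face one attacker. Since the rule has a single parameter and reduces to the ordinary best response at $\kappa=0$, the experiments proposed in \cite{source} could measure how much displacement human defenders anticipate.

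\begin{thebibliography}{99}
\bibitem{guan} P. Guan, M. He, J. Zhuang, and S. C. Hora, ``Modeling a multitarget attacker-defender game with budget constraints,'' \emph{Decision Analysis}, vol. 14, 2017.
\bibitem{xu} Y. Xu and J. C. S. Lui, ``Multi-dimensional network security game: How do attacker and defender battle on parallel targets?'' arXiv:2202.09755, 2022.
\bibitem{kt} D. Kahneman and A. Tversky, ``Prospect theory: An analysis of decision under risk,'' \emph{Econometrica}, vol. 47, 1979.
\bibitem{prelec} D. Prelec, ``The probability weighting function,'' \emph{Econometrica}, vol. 66, 1998.
\bibitem{tcns} M. Abdallah, P. Naghizadeh, A. R. Hota, T. Cason, S. Bagchi, and S. Sundaram, ``Behavioral and game-theoretic security investments in interdependent systems modeled by attack graphs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, 2020.
\bibitem{bascps} M. Abdallah, D. Woods, P. Naghizadeh, I. Khalil, T. Cason, S. Sundaram, and S. Bagchi, ``BASCPS: How does behavioral decision making impact the security of cyber-physical systems?'' arXiv:2004.01958, 2020.
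\bibitem{source} M. Abdallah, T. Cason, S. Bagchi, and S. Sundaram, ``The effect of behavioral probability weighting in a simultaneous multi-target attacker-defender game,'' arXiv:2103.03392, 2021.
\bibitem{hs} J. Hofbauer and S. Sorin, ``Best response dynamics for continuous zero-sum games,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol. 6, 2006.
\bibitem{ms} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, 1996.
\bibitem{mr} P. Milgrom and J. Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica}, vol. 58, 1990.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\bibitem{hm} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol. 93, 2003.
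\bibitem{cbr} ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.
\bibitem{liang} H. Liang, S. Mohammadi, and K. Zhang, ``Fictitious play when agents are not expected-utility maximizers: A geometric analysis in 2-action games,'' arXiv:2611.17286, 2026.
\bibitem{fig} C. Figui\`eres, A. Jean-Marie, N. Qu\'erou, and M. Tidball, \emph{Theory of Conjectural Variations}. World Scientific, 2004.
\bibitem{abh} K. J. Arrow, H. D. Block, and L. Hurwicz, ``On the stability of the competitive equilibrium, II,'' \emph{Econometrica}, vol. 27, 1959.
\bibitem{ct} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.
\bibitem{davydov} A. Davydov, S. Jafarpour, A. V. Proskurnikov, and F. Bullo, ``Non-Euclidean monotone operator theory and applications,'' arXiv:2303.11273, 2023.
\bibitem{bb} J.-B. Baillon and R. E. Bruck, ``The rate of asymptotic regularity is $O(1/\sqrt n)$,'' in \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}. Dekker, 1996.
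\bibitem{csv} R. Cominetti, J. A. Soto, and J. Vaisman, ``On the rate of convergence of Krasnosel'ski\u{\i}-Mann iterations and their connection with sums of Bernoullis,'' \emph{Israel J. Math.}, vol. 199, 2014.
\bibitem{borkar} V. S. Borkar, ``Stochastic approximation with two time scales,'' \emph{Systems Control Lett.}, vol. 29, 1997.
\end{thebibliography}
\end{document}
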